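\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\bm 1}
\newcommand{\F}{\mathcal F_{\mathrm{tr}}}
\newcommand{\Ptwo}{\mathcal P_2}
\newcommand{\Q}{\mathcal Q}
\newcommand{\norm}[1]{\lVert#1\rVert}
\title{\textbf{Student Intervals without Orthogonal Residuals}\\[3pt]
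\large Two-Sided Gaussian Coverage at 90 Percent and Above,\\ with an Application to Time-Split Synthetic Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The time-split interval for synthetic controls projects the anchor out of the validation residuals, so that the scale estimate is independent of the estimation error. We ask whether this independence is needed. For two-sided Gaussian intervals with coverage of 90 percent or more, it is not. Let a centred error $\xi$ and a residual vector $e\in\R^\nu$ be jointly Gaussian, with $\Var(\xi)\le\sigma^2$ and $\Cov(e)\succeq\sigma^2I_\nu$. We prove that the two-sided Student test with $\nu$ degrees of freedom has size at most $\alpha$ for every $\nu\ge1$ and $\alpha\le0.10$, whatever the mean of $e$ and its correlation with $\xi$. The statement fails for one-sided tests and for large $\alpha$. It follows that an anchor chosen on the training block need not cost a degree of freedom. It also follows that, when the noise is conditionally centred Gaussian with condition number at most $\Gamma$, multiplying the Student quantile by $\sqrt\Gamma$ is valid under curvature and contamination of the gap. No smaller factor works over that class. With four degrees of freedom and $\Gamma=9$, the 95 percent critical value falls from 19.3 to 8.3.
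\end{abstract}

\section{Introduction}\label{sec:introduction}

Student's interval divides an estimation error by the length of a residual vector that is centred and independent of it. Both properties are easily lost when the model is only approximately right. The residuals then contain the approximation error, and an estimator that trades bias against variance need not be orthogonal to them. If the residuals are shifted but still independent of the error, the interval is conservative. Once they are correlated with it, a shift can make them small on the very samples in which the error is large.

The question arises twice in the time-split procedure of \citet{spruk2026}. That procedure fits a synthetic control on a training block, subtracts an anchored average of the validation gaps from the post-treatment gap, and adds a bias bound to a Student radius. To obtain independence it removes the anchor from the residuals, which costs a degree of freedom unless the anchor is linear in time. In the curvature simulations of that paper, this cost is enough to keep the curvature-optimal anchor from being selected. Under unknown serial dependence the projection no longer gives independence. The only calibration offered there that allows a curved or contaminated gap is a union bound, which is seven times the Student quantile in the leading example.

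This paper asks how large the rejection probability can become when the residuals are both shifted and correlated with the error. At conventional levels it cannot exceed Student's. Theorem~\ref{thm:main} considers all jointly Gaussian laws in which the error is centred and no residual direction has a smaller variance than the error. It shows that the independent, centred law is least favourable for the two-sided test, for every number of degrees of freedom and every level up to $0.10$.

There are two consequences for the time split. The ordinary detrended residuals, with all their degrees of freedom, give a valid interval for every anchor chosen on the training block (Theorem~\ref{thm:split}). Under bounded dependence, the union bound can be replaced by the Student quantile times the square root of the condition number, and this constant is sharp (Theorem~\ref{thm:dependence}). The second result gives a closed-form breakdown curvature at each level of persistence.

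Section~\ref{sec:literature} reviews earlier work. Section~\ref{sec:theory} states the inequality and applies it to the anchor, and Section~\ref{sec:dependence} treats dependence. Section~\ref{sec:application} revisits three applications. Section~\ref{sec:discussion} describes the limits of the results and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the proofs.

\section{Related Literature}\label{sec:literature}

\subsection{Bounded Bias}

\citet{donoho1994} and \citet{armstrong2018} construct intervals around linear estimators with bounded bias, and \citet{rambachan2023} apply such intervals to departures from parallel trends. Their finite-sample statements take the noise covariance as known. \citet{spruk2026} estimates the scale. The setting, estimator and bias bounds used below are taken from that paper. Its Lemma~1 allows shifted residuals that are independent of the error. Its Proposition~8 allows dependence by applying the inequality of \citet{anderson1955} to the scale and then taking a union bound. Its Section~4 points out that Anderson's inequality does not control the joint event, which is the event studied here.

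\subsection{Student Bounds outside the Classical Model}

The Student test is conservative for independent normal observations with a common mean and unequal variances, at two-sided levels up to $0.083$ \citep{bakirov2006,ibragimov2010}. \citet{bakirov1995} finds the extreme distribution functions of a ratio of nonnegative quadratic forms in centred Gaussian variables, when the two forms have equal expectations. \citet{hansen2025} shows that, under normal errors, the coverage of cluster-jackknife intervals is bounded by the Cauchy law. In these results the numerator and denominator may be dependent, but the residuals are centred.

A shifted and dependent denominator appears in confidence intervals from a single normal observation \citep{abbott1962,portnoy2017}. The event $|X-\E X|>k|X|$ studied there is the case of one perfectly correlated residual in Theorem~\ref{thm:main}.

For regressions with a correctly specified mean, \citet{watson1955} and \citet{vinod1976} bound the effect of serial correlation on the usual tests through the eigenvalues of the error covariance. \citet{potscher2018} study size-controlling critical values over covariance classes. With centred residuals, the constant in Theorem~\ref{thm:dependence} follows from an eigenvalue comparison of this kind, and we do not claim that case as new.

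\subsection{Addition to the Literature}

To our knowledge, Theorem~\ref{thm:main} is the first bound that allows an arbitrary residual mean and an arbitrary correlation with the numerator while keeping Student's critical value with all its degrees of freedom. The proof uses two standard devices, the Poisson representation of the noncentral chi-square law and single-crossing comparisons \citep{karlin1968}. It combines them with a concentration bound for noncentral Student ratios, Lemma~\ref{lem:concentration}.

\section{Theory}\label{sec:theory}

\subsection{Setting and Restrictions}

Let $\F$ be the information in the training block, on which the donor weights are fitted. The validation block $\Ptwo$ has $n\ge3$ periods at times $x_1<\dots<x_n$. The post-treatment block $\Q$ has $m\ge1$ periods at later times, with mean $\bar x_{\Q}$. On these blocks the gap between the treated unit and its synthetic control is
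\[
 u_t=\tau_t\mathbf 1\{t\in\Q\}+\delta_t+\eta_t,
\]
where the effects $\tau_t$ are fixed and the untreated discrepancy $\delta$ is $\F$-measurable. The target is $\theta=m^{-1}\sum_{t\in\Q}\tau_t$. For an $\F$-measurable anchor $\lambda\in\R^n$ with $\one_n'\lambda=1$, put
\[
 d_\lambda=(-\lambda',\,m^{-1}\one_m')',\qquad
 \widehat\theta(\lambda)=d_\lambda'u,\qquad
 a(\lambda)=\norm{d_\lambda}.
\]

\begin{assumption}[Gaussian noise]\label{ass:noise}
Conditionally on $\F$, $\eta\sim N(0,\Sigma)$ with $\Sigma$ positive definite.
\end{assumption}

\begin{assumption}[Bounded bias]\label{ass:bias}
$|d_\lambda'\delta|\le B(\lambda)$ almost surely, for a known $\F$-measurable bound $B(\lambda)$.
\end{assumption}

The drift, level-shift, contamination and curvature classes of \citet{spruk2026} all supply such a bound. The leading class leaves the slope of the discrepancy free and bounds its second derivative by $C$ in absolute value. It requires an anchor in $\Lambda_n^0=\{\lambda:\one_n'\lambda=1,\ \lambda'x_{\Ptwo}=\bar x_{\Q}\}$. By Proposition~7 of that paper, $B(\lambda)=C\kappa_C(\lambda)$, where
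\begin{equation}\label{eq:kappa}
 \kappa_C(\lambda)=\frac1{2m}\sum_{t\in\Q}(x_t-x_n)^2
 +\int_{x_1}^{x_n}\Big|\sum_{t\in\Ptwo}\lambda_t(v-x_t)_+\Big|\,dv .
\end{equation}

Let $U$ be an $\F$-measurable $n\times\nu$ matrix with orthonormal columns, $\nu\ge1$. The scale estimate and the interval with critical value $k$ are
\begin{equation}\label{eq:interval}
 \widehat\sigma=\frac{a(\lambda)\norm{U'u_{\Ptwo}}}{\sqrt\nu},\qquad
 \mathcal I(k)=\big[\widehat\theta(\lambda)\pm\{B(\lambda)+k\widehat\sigma\}\big].
\end{equation}
The \emph{projected} scale of \citet{spruk2026} takes $U$ to span the orthogonal complement of $\col([\one_n,x_{\Ptwo},\lambda])$. The \emph{detrended} scale uses the complement of $\col([\one_n,x_{\Ptwo}])$, and has $\nu=n-2$ for every anchor.

\subsection{A Student Bound without Independence}

Write $T_\nu$ for a Student variable with $\nu$ degrees of freedom and $t_{\nu,p}$ for its $p$-quantile. Define $k_\nu>0$ by
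\begin{equation}\label{eq:threshold}
 k_\nu^2=\nu\quad(\nu\le4),\qquad
 k_\nu^2=\frac{2\nu}{\nu-2}+0.52\quad(\nu\ge5).
\end{equation}

\begin{theorem}[Independent centred residuals are least favourable]\label{thm:main}
Let $(\xi,e)\in\R\times\R^\nu$ be jointly Gaussian, possibly degenerate. Suppose that, for some $\sigma>0$,
\[
 \E\xi=0,\qquad \Var(\xi)\le\sigma^2,\qquad \Cov(e)\succeq\sigma^2I_\nu .
\]
The mean $\E e$ and the covariance $\Cov(e,\xi)$ are unrestricted. Then, for every $k\ge k_\nu$,
\begin{equation}\label{eq:main}
 \Prob\Big(|\xi|>k\,\frac{\norm e}{\sqrt\nu}\Big)\le\Prob(|T_\nu|>k).
\end{equation}
In particular, \eqref{eq:main} holds at $k=t_{\nu,1-\alpha/2}$ for every $\nu\ge1$ and $0<\alpha\le0.10$.
\end{theorem}

Equality holds in the classical model. The theorem cannot be obtained by first removing the shift and then the correlation. If $e_1=\xi$ and $k^2\ge\nu$, the event in \eqref{eq:main} is empty, and any nonzero shift of $e_1$ gives it positive probability. A short argument does give a weaker result. After standardising, only one direction of $e$ is correlated with $\xi$. Discarding it shows that, for $\nu\ge2$, the critical value
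\begin{equation}\label{eq:discard}
 t_{\nu-1,1-\alpha/2}\sqrt{\nu/(\nu-1)}
\end{equation}
is valid. The theorem says that the correlated direction is worth a full degree of freedom.

The first step of the proof eliminates the shift by the following bound.

\begin{lemma}[Concentration of a noncentral ratio]\label{lem:concentration}
Let $W$ be normal with unit variance and any mean, and let $R\sim\chi_\nu$ be independent of it. For every interval $I$ of length $l$,
\[
 \Prob\{\arsinh(|W|/R)\in I\}\le\Prob(|T_\nu|<\sqrt\nu\sinh l).
\]
\end{lemma}

The lemma bounds the rejection probability conditionally on the ratio of $|\xi|$ to the length of the uncorrelated residuals. That bound exceeds its classical counterpart for some values of the ratio. The rest of the proof shows that the excess is outweighed on average.

Three natural strengthenings of the theorem are false.

\begin{proposition}[Limits of the inequality]\label{prop:limits}
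\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For every $\nu\ge1$ and $0<k<1$, some law satisfying the conditions of Theorem~\ref{thm:main} violates \eqref{eq:main}.
\item Under the same conditions with $\nu=1$, the one-sided Student test at level $0.05$ can reject with probability above $0.07$.
\item Without a scalar reference covariance, independent centred residuals need not be least favourable. For every $\epsilon>0$ there is a jointly Gaussian $(\xi,e)$ with $\xi\sim N(0,1)$ such that
\[
 \Prob(|Z|>\norm{e-\E e})<\Prob(|\xi|>\norm e)<\epsilon,
\]
where $Z\sim N(0,1)$ is independent of $e$.
\end{enumerate}
\end{proposition}

\subsection{Finite-Sample Inference}

\begin{theorem}[Time-split validity without projection]\label{thm:split}
Let Assumptions~\ref{ass:noise} and~\ref{ass:bias} hold with $\Sigma=\omega^2I_{n+m}$ for an unknown $\omega>0$, and let $0<\alpha\le0.10$. For every $\F$-measurable anchor, the interval with the detrended scale satisfies
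\[
 \Prob\{\theta\in\mathcal I(t_{n-2,1-\alpha/2})\mid\F\}\ge1-\alpha
 \qquad\text{almost surely}.
\]
\end{theorem}

For an anchor outside $\col([\one_n,x_{\Ptwo}])$, the projected scale has $n-3$ degrees of freedom. At 95 percent, Theorem~\ref{thm:split} lowers the critical value from $3.18$ to $2.78$ when $n=6$, and from $12.71$ to $4.30$ when $n=4$. When $n=3$ it gives an interval where the projected scale does not exist. If the discrepancy is linear on the validation block, the expected sampling radius falls by 11 percent at $n=6$ and by 62 percent at $n=4$. The gain is not uniform in $\delta$, because the retained direction also carries part of a nonlinear discrepancy into the scale. The choice between the two scales must be made before the validation outcomes are seen.

\begin{remark}[Other linear estimators]
The proof does not use the panel structure. If $y\sim N(f,\omega^2I)$, any fixed linear estimator with a known bias bound can be studentised in the same way, using any fixed orthogonal projection of $y$ of rank $\nu\ge1$. The projection need not annihilate $f$ or the weights of the estimator.
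\end{remark}

\subsection{The Choice of Anchor}

The only member of $\Lambda_n^0$ that lies in $\col([\one_n,x_{\Ptwo}])$ is the trend-balancing anchor $\lambda_{\mathrm{tr}}$, which extrapolates the least-squares line. Under a curvature bound it never minimises the usual length criterion at a common critical value.

\begin{proposition}[The optimal anchor is not linear in time]\label{prop:anchor}
For all positive $C$, $k$ and $\omega_0$, every minimiser of $C\kappa_C(\lambda)+k\omega_0a(\lambda)$ over $\Lambda_n^0$ lies outside $\col([\one_n,x_{\Ptwo}])$.
\end{proposition}

The projected scale therefore always charges the optimal anchor a degree of freedom. With the detrended scale and a training-measurable reference scale $\omega_0$, all anchors share one critical value, and a single convex programme selects among them.

\section{Bounded Serial Dependence}\label{sec:dependence}

When $\Sigma$ is unknown, the estimation error can be correlated with the residuals under either scale. Theorem~\ref{thm:main} reduces the problem to a comparison of variances. Let $\Sigma_{\Ptwo}$ denote the validation block of $\Sigma$.

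\begin{theorem}[Sharp calibration under bounded dependence]\label{thm:dependence}
Let Assumptions~\ref{ass:noise} and~\ref{ass:bias} hold, let $U$ be as in \eqref{eq:interval}, and let $0<\alpha\le0.10$ and $\Gamma\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Suppose that, almost surely,
\begin{equation}\label{eq:variance-condition}
 \Gamma\,U'\Sigma_{\Ptwo}U\succeq\frac{d_\lambda'\Sigma d_\lambda}{a(\lambda)^2}\,I_\nu .
\end{equation}
Then $\mathcal I(\sqrt\Gamma\,t_{\nu,1-\alpha/2})$ has conditional coverage at least $1-\alpha$. Condition \eqref{eq:variance-condition} holds whenever the ratio of the largest to the smallest eigenvalue of $\Sigma$ is at most $\Gamma$.
\item Fix $\lambda$, $U$ and $B(\lambda)<\infty$ with $U'\lambda=0$. For no $k<\sqrt\Gamma\,t_{\nu,1-\alpha/2}$ does $\mathcal I(k)$ have coverage at least $1-\alpha$ under every $\Sigma$ with eigenvalue ratio at most $\Gamma$, even when $\delta=0$.
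\end{enumerate}
\end{theorem}

The condition $U'\lambda=0$ holds for the projected scale with any anchor, and for the detrended scale with $\lambda_{\mathrm{tr}}$. In these cases the smallest valid critical value is the same whether or not the residuals contain curvature or contamination. The class in part (ii) allows unequal variances across periods. We do not claim sharpness over its stationary or autoregressive subclasses.

Proposition~8 of \citet{spruk2026} assumes eigenvalues proportional to numbers in $[\underline\rho,\overline\rho]$. With $\Gamma=\overline\rho/\underline\rho$, its critical value is $\sqrt\Gamma\,z_{1-\alpha/4}(\nu/\chi^2_{\nu,\alpha/2})^{1/2}$. For a stationary first-order autoregression with coefficient in $[0,\bar\phi]$, one may take $\sqrt\Gamma=(1+\bar\phi)/(1-\bar\phi)$. Table~\ref{tab:cv} compares the calibrations at $\bar\phi=0.5$. That paper also simulates a smaller value, $4.16$ at $\nu=4$, for one design. It is preferable when it applies, but it requires an exact autoregression and centred residuals.

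\begin{table}[ht]
\centering\small
\caption{Critical values at 95 percent that allow shifted residuals, $\Gamma=9$}\label{tab:cv}
\begin{tabular}{lrrrrr}
\toprule
Degrees of freedom $\nu$ & 2 & 4 & 6 & 10 & 13\\
\midrule
Union bound of \citet{spruk2026} & 42.3 & 19.3 & 14.8 & 11.8 & 10.8\\
$\sqrt\Gamma$ times the elementary value \eqref{eq:discard} & 53.9 & 11.0 & 8.4 & 7.2 & 6.8\\
Theorem~\ref{thm:dependence} & 12.9 & 8.3 & 7.3 & 6.7 & 6.5\\
\bottomrule
\end{tabular}
\end{table}

\section{Applications}\label{sec:application}

Theorem~\ref{thm:dependence} lets curvature and persistence be varied together. With the trend-balancing anchor, the interval excludes zero exactly when $C$ is below
\begin{equation}\label{eq:frontier}
 C^*(\Gamma)=\frac{\big(|\widehat\theta(\lambda_{\mathrm{tr}})|-\sqrt\Gamma\,t_{n-2,1-\alpha/2}\,\widehat\sigma\big)_+}{\kappa_C(\lambda_{\mathrm{tr}})}.
\end{equation}
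At $\Gamma=1$ this is the breakdown curvature of \citet{spruk2026}. Table~\ref{tab:apps} evaluates \eqref{eq:frontier} from the rounded results for de-meaned weights in Table~5 of that paper. No data were re-analysed.

\begin{table}[ht]
\centering\small
\caption{Breakdown curvature at 95 percent, in outcome units per squared year}\label{tab:apps}
\begin{tabular}{lccc}
\toprule
 & California & West Germany & Basque Country\\
\midrule
Degrees of freedom & 7 & 13 & 6\\
Reported interval at $C=0$, $\Gamma=1$ & $[-15.1,-1.0]$ & $[-2398,-1826]$ & $[-1.08,-0.63]$\\
Reported $C^*(1)$ & 0.017 & 19.1 & 0.0033\\
Breakdown at $\Gamma=9$, union bound & 0 & 7.1 & 0\\
Breakdown at $\Gamma=9$, Theorem~\ref{thm:dependence} & 0 & 13.1 & 0.0009\\
\bottomrule
\end{tabular}
\end{table}

At $\Gamma=9$ the West German estimate tolerates nearly twice the curvature that the union bound allows. The Basque estimate keeps its sign under some curvature, whereas the union-bound interval includes zero even for a linear discrepancy. The California interval includes zero under both calibrations.

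\section{Discussion}\label{sec:discussion}

The results require Gaussian noise that is centred given the training block. They therefore do not cover dependence that reaches back across the split, and Table~\ref{tab:apps} is subject to the same restriction. The anchor and the matrix $U$ must be chosen from training information. The bias bound is added to a symmetric radius. Proposition~\ref{prop:limits}(ii) shows that one cannot in general move to a one-sided quantile when the bias is large.

The threshold $k_\nu$ is sufficient, and we have shown it to be the smallest possible only for $\nu=1$. For $\nu\ge2$ the smallest threshold lies between $1$ and $k_\nu$, and its value remains open. This gap concerns only levels above $0.10$.

\section{Conclusion}\label{sec:conclusion}

In a Gaussian model, a two-sided Student interval at 90 percent or more needs neither centred residuals nor residuals independent of the estimate. It is enough that each residual direction is at least as variable as the centred estimation error. For time-split synthetic controls, this removes the charge for a curvature-optimal anchor and gives the exact price of a bound on the condition number of the noise.

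\appendix
\section{Proofs}\label{app:proofs}

Let $Z$ be standard normal and let $R\sim\chi_\nu$ be independent of it. Define the odd function
\[
 \Pi(y)=K\int_0^y(1+v^2)^{-(\nu+1)/2}\,dv,
\]
with $K$ chosen so that $\Pi(\infty)=1$. For $y\ge0$, $\Pi(y)=\Prob(|Z|/R<y)=\Prob(|T_\nu|<\sqrt\nu\,y)$.

\begin{proof}[Proof of Lemma~\ref{lem:concentration}]
The right side is $\Pi(\sinh l)=\int_0^lK\cosh^{-\nu}x\,dx$. The law of $W^2$ is a Poisson mixture of central $\chi^2_i$ laws, $i=1,3,5,\dots$, so it suffices to replace $|W|$ by a $\chi_i$ variable. Then $\arsinh(|W|/R)$ has density
\[
 f(x)\propto\tanh^{i-1}x\,\cosh^{-\nu}x,\qquad x>0 .
\]
For $i=1$ this is the decreasing density $K\cosh^{-\nu}x$, and the claim follows.

Let $i\ge3$ and $\psi=-\log f$. The derivative $\psi'(x)=\nu\tanh x-(i-1)/(\sinh x\cosh x)$ is strictly increasing, and $f$ vanishes at zero and at infinity. Hence the most probable interval of length $l$ is the unique $[x_-,x_+]$ with $x_+-x_-=l$ and $f(x_-)=f(x_+)$. Call its probability $H(l)$. Implicit differentiation gives
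\[
 H'(l)=f(x_+),\qquad
 \frac{dx_+}{dl}=\frac{-\psi'(x_-)}{\psi'(x_+)-\psi'(x_-)}\in(0,1).
\]
Substitute $v=\log\tanh x$, so that $dv=dx/(\sinh x\cosh x)$. The identity $\int_{x_-}^{x_+}\psi'=0$ says that $(i-1)/\nu$ is the average of $\sinh^2x=e^{2v}/(1-e^{2v})$ over the corresponding interval of $v$. This function is convex in $v<0$, so by Jensen's inequality
\[
 \frac{i-1}{\nu}\ge\frac{\tanh x_-\tanh x_+}{1-\tanh x_-\tanh x_+}=\frac{\sinh x_-\sinh x_+}{\cosh l}.
\]
Consequently
\[
 0<\psi'(x_+)\le\nu\Big(\tanh x_+-\frac{\sinh x_-}{\cosh x_+\cosh l}\Big)=\nu\tanh l .
\]
Thus $(\log H')'(l)\ge-\nu\tanh l$, and $H'(l)/(K\cosh^{-\nu}l)$ is nondecreasing. Its numerator and denominator are both probability densities on $(0,\infty)$. Therefore $H(l)\le\int_0^lK\cosh^{-\nu}x\,dx$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Steps 1 and 2 reduce the claim to a one-dimensional integral inequality that does not involve $\E e$. Steps 3 and 4 give two comparisons. Steps 5 and 6 apply them for $k^2\ge\nu$ and $k^2<\nu$, and Step 7 checks the range of levels.

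\medskip\noindent\emph{Step 1. Reduction to one correlated coordinate.}
We may assume $\Var(\xi)>0$. Replacing $\xi$ by $\xi/\sqrt{\Var(\xi)}$ and $e$ by $\Cov(e)^{-1/2}e$ can only enlarge the event. After a rotation of $e$, $\Cov(e,\xi)=(r,0,\dots,0)'$ with $0\le r\le1$. The last $\nu-1$ coordinates are independent of $(\xi,e_1)$. Their squared length is stochastically at least a central variable $V\sim\chi^2_{\nu-1}$, with $V=0$ if $\nu=1$. With $s=\sqrt{1-r^2}$, it suffices to bound
\[
 p=\Prob\big[\nu\xi^2>k^2\{(r\xi+sZ+\E e_1)^2+V\}\big],
\]
where $\xi,Z,V$ are independent. The inequality defining the event is strict, so Fatou's lemma extends a bound for $0<r<1$ to $r=0$ and $r=1$. Assume $0<r<1$, and put $W=Z+\E e_1/s$ and
\[
 b=\frac{k^2}{\nu+k^2},\qquad g_0=r\sqrt b,\qquad \mu=r^2(1-b),\qquad A=1-\mu .
\]
Note that $A=s^2+g_0^2$ and $A\ge b$.

\medskip\noindent\emph{Step 2. Elimination of the shift.}
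Let $R^2=\xi^2+V$ and $c=|\xi|/R$. Then $R\sim\chi_\nu$, and $R$, $c$, $\sgn\xi$ and $W$ are independent. The event is $(r\xi+sW)^2<\xi^2/b-R^2$, which requires $c^2>b$. On $\{c^2>b\}$ put $G=\sqrt{1-b/c^2}$. For $\nu=1$, $G=\sqrt{1-b}$. For $\nu\ge2$, $c$ has density proportional to $(1-c^2)^{(\nu-3)/2}$, so $G$ has the subprobability density
\begin{equation}\label{eq:w}
 w(g)\propto g\,(1-b-g^2)^{(\nu-3)/2}(1-g^2)^{-\nu/2},\qquad 0<g<\sqrt{1-b}.
\end{equation}
Set $w=0$ elsewhere. For $0\le g<1$ define
\[
 \gamma=\frac g{\sqrt{1-g^2}},\qquad
 y_\pm=\frac{g_0\pm g}{s\sqrt{1-g^2}},\qquad
 Q_\pm=A+r^2g^2\pm2g_0g,
\]
so that $1+y_\pm^2=Q_\pm/\{s^2(1-g^2)\}$. Given $G=g$, the event is $y_-<-\sgn(\xi)W/R<y_+$. In the classical case $r=0$, $\E W=0$, its conditional probability is
\[
 F_0(g)=\Pi(\gamma),\qquad\text{so that}\qquad \Prob(|T_\nu|>k)=\E[F_0(G);\,c^2>b].
\]

If $g\ge g_0$, then $y_-\le0$ and the conditional probability is $\frac12\Prob(|W|/R<y_+)+\frac12\Prob(|W|/R<-y_-)$. Since $|W|$ is stochastically at least $|Z|$, this is at most
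\[
 F_2(g)=\tfrac12\{\Pi(y_+)-\Pi(y_-)\}.
\]
We use this formula to define $F_2\ge0$ on all of $[0,1)$.

If $g<g_0$, the conditional probability is $\frac12\Prob(y_-<|W|/R<y_+)$. By Lemma~\ref{lem:concentration} it is at most $\frac12\Pi(\sinh l)$, with $l=\arsinh y_+-\arsinh y_-$. Since $A\ge b$, we have $Q_\pm\ge(\sqrt A\pm g_0g/\sqrt A)^2$, and hence
\[
 \tanh\frac l2=\frac{y_+-y_-}{\sqrt{1+y_+^2}+\sqrt{1+y_-^2}}
 =\frac{2g}{\sqrt{Q_+}+\sqrt{Q_-}}\le\frac g{\sqrt A}<1 .
\]
The conditional probability is therefore at most
\[
 F_1(g)=\frac12\,\Pi\Big(\frac{2y}{1-y^2}\Big)\le\frac12,\qquad y=\frac g{\sqrt A}.
\]
Put $\Delta=F_1-F_0$ on $[0,g_0)$ and $\Delta=F_2-F_0$ on $[g_0,1)$. It remains to prove
\begin{equation}\label{eq:goal}
 \E[\Delta(G);\,c^2>b]\le0 .
\end{equation}

\medskip\noindent\emph{Step 3. Comparison of $F_1$ with $F_0$.}
Let $\nu\ge2$. Suppose that $h,j\ge1$ satisfy $h(2j+3)\le3\nu$, that $g_1:=\sqrt{\mu/h}\le g_0$, and that
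\begin{equation}\label{eq:mlr}
 \frac{w(g)}{g(g_1^2-g^2)^{j-1}}\quad\text{is nondecreasing on }(0,g_1).
\end{equation}
We claim that
\begin{equation}\label{eq:inner}
 \int_0^{g_1}\Delta\,w\,dg\le0,\qquad\text{and}\qquad \Delta\le0\ \text{ on }[g_1,g_0).
\end{equation}
With $y=g/\sqrt A$, differentiation gives
\[
 dF_0=K(1-g^2)^{\nu/2-1}\,dg,\qquad
 dF_1=K(1-y^2)^{\nu-1}(1+y^2)^{-\nu}\,dy .
\]
Let $y_1=g_1/\sqrt A<1$. Since $1-y^2\le(1+y^2)^{-1}$,
\begin{equation}\label{eq:upper}
 \int_0^{g_1}(g_1^2-g^2)^j\,dF_1\le K\int_0^{y_1}(g_1^2-Ay^2)^j(1+y^2)^{1-2\nu}\,dy .
\end{equation}
In the corresponding integral for $F_0$, substitute instead $g=y/\sqrt{1+hy^2}$. This maps $[0,y_1]$ onto $[0,g_1]$, because $A+hg_1^2=1$. It gives
\[
 g_1^2-g^2=\frac{g_1^2-Ay^2}{1+hy^2},\qquad
 dg=\frac{dy}{(1+hy^2)^{3/2}},\qquad
 1-g^2\ge\frac1{1+y^2}.
\]
By Bernoulli's inequality, $(1+hy^2)^{j+3/2}\le(1+y^2)^{h(j+3/2)}\le(1+y^2)^{3\nu/2}$. Hence $\int_0^{g_1}(g_1^2-g^2)^j\,dF_0$ is at least the right side of \eqref{eq:upper}. Integration by parts yields
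\begin{equation}\label{eq:reference}
 \int_0^{g_1}(F_1-F_0)\,g(g_1^2-g^2)^{j-1}\,dg\le0 .
\end{equation}
Next, again with $y=g/\sqrt A$,
\[
 \frac{F_1'(g)}{F_0'(g)}=\frac1{\sqrt A}\Big(\frac{1-y^2}{1-Ay^2}\Big)^{\nu/2-1}\frac{(1-y^2)^{\nu/2}}{(1+y^2)^{\nu}}
\]
is strictly decreasing and exceeds one at zero. Thus $F_1-F_0$ starts at zero, rises, and then can only fall. By \eqref{eq:reference} there is $g_*\in(0,g_1)$ such that $F_1-F_0$ is nonnegative on $[0,g_*]$ and nonpositive on $[g_*,g_0]$. By \eqref{eq:mlr}, the integral in \eqref{eq:inner} is at most the left side of \eqref{eq:reference} times the value of the ratio \eqref{eq:mlr} at $g_*$. This proves \eqref{eq:inner}.

\medskip\noindent\emph{Step 4. Comparison of $F_2$ with $F_0$.}
Put $z=rg/\sqrt b$ and $Q_0=1-r^2(1-b-g^2)$. Then
\begin{equation}\label{eq:Q}
 Q_\pm=Q_0\pm2bz=s^2(1-b)+b(1\pm z)^2 .
\end{equation}
For fixed $g$ and $b$, we have $F_2=F_0$ at $r=0$, and $\partial_ry_\pm=\sqrt b\,(1\pm z)/(s^3\sqrt{1-g^2})$. So $\partial_rF_2$ has the sign of $(1+z)Q_+^{-(\nu+1)/2}-(1-z)Q_-^{-(\nu+1)/2}$. It follows that $F_2(g)\le F_0(g)$ provided that
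\begin{equation}\label{eq:artanh}
 z<1\quad\text{and}\quad\artanh z\le\frac{\nu+1}2\artanh\frac{2bz}{Q_0}
\end{equation}
hold at the given correlation $r$ and at all smaller ones.

\medskip\noindent\emph{Step 5. The case $b\ge1/2$.}
For $g\le\sqrt{1-b}$ we have $z\le r<1$ and $2b/Q_0\ge1$, at every correlation. Thus \eqref{eq:artanh} holds, and $\Delta(G)\le0$ whenever $G\ge g_0$.

If $\nu=1$ and $G=\sqrt{1-b}<g_0$, then $F_1(G)=\frac2\pi\arctan(G/\sqrt A)\le\frac2\pi\arctan(G/\sqrt b)=F_0(G)$. This proves \eqref{eq:goal} for $\nu=1$.

If $\nu\ge2$, apply Step 3 with $h=1$ and $j=\nu-1$. Here $g_1^2=r^2(1-b)\le g_0^2$ and $g_1^2<1-b$. The ratio in \eqref{eq:mlr} is proportional to
\[
 \Big(\frac{1-b-g^2}{g_1^2-g^2}\Big)^{\nu-2}(1-b-g^2)^{-(\nu-1)/2}(1-g^2)^{-\nu/2},
\]
a product of nondecreasing positive functions. So \eqref{eq:inner} holds, and \eqref{eq:goal} follows.

\medskip\noindent\emph{Step 6. The case $b<1/2$.}
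Now $k_\nu^2\le k^2<\nu$. Hence $\nu\ge5$ and $k^2\ge2\nu/(\nu-2)+0.52$, which implies $\nu b\ge2$. Take $h=\nu/2$ and $j=3/2$, so that
\[
 g_1^2=\frac{2r^2(1-b)}\nu=\frac{2g_0^2}{k^2}<g_0^2 .
\]

\smallskip\noindent\emph{(a) The integral over $(0,g_1)$ is nonpositive.}
In the variable $v=g^2$, the logarithmic derivative of the ratio in \eqref{eq:mlr} is at least
\[
 \frac1{2(g_1^2-v)}-\frac{\nu b}{2(1-b-v)(1-v)}.
\]
This is nonnegative, because $\nu b(g_1^2-v)\le1-b-2v\le(1-b-v)(1-v)$. So \eqref{eq:inner} holds.

\smallskip\noindent\emph{(b) On $[g_1,1)$, $\Delta$ changes sign at most once, from negative to positive.}
By \eqref{eq:inner} we need only consider $g\ge g_0$, which is the same as $z\ge r^2$. There are three ranges of $z$.

If $z\le0.7$, then $Q_0\le1+b\le3/2$ and $\nu b\ge2$ make the right side of \eqref{eq:artanh} at least $4z/3$. Also $\artanh z\le1.24z$ in this range. The same bounds hold at smaller correlations, so $\Delta\le0$.

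If $0.7\le z\le1$, then $0\le1-z\le s^2$ and \eqref{eq:Q} give
\[
 \frac{1+y_-^2}{1+\gamma^2}=\frac{Q_-}{s^2}\le1-bz .
\]
The function $(1+y^2)^{\nu/2}\{1-\Pi(y)\}$ is nonincreasing in $y\ge0$, as one sees from
\[
 1-\Pi(y)=\frac K2\int_0^{1/(1+y^2)}v^{\nu/2-1}(1-v)^{-1/2}\,dv .
\]
Therefore
\[
 1-F_2\ge\tfrac12\{1-\Pi(|y_-|)\}\ge\tfrac12(1-bz)^{-\nu/2}(1-F_0)\ge\tfrac12e^{0.7}(1-F_0)\ge1-F_0,
\]
and again $\Delta\le0$.

If $z\ge1$, differentiation in $g$ gives
\[
 \frac{F_2'(g)}{F_0'(g)}=\frac{s^\nu}2\Big\{(1+bz)Q_+^{-(\nu+1)/2}+(1-bz)Q_-^{-(\nu+1)/2}\Big\}.
\]
The second term decreases in $z\ge1$, by \eqref{eq:Q} and $bz=g_0g<1$. The first has logarithmic derivative $b/(1+bz)-(\nu+1)b(1+z)/Q_+$, which is negative because $Q_+\le(1+z)(1+bz)$. Both $F_2$ and $F_0$ tend to one as $g\to1$. Hence $\Delta(g)/\{1-F_0(g)\}$ is the $dF_0$-average over $(g,1)$ of the increasing function $1-F_2'/F_0'$. It is thus nondecreasing in this range, which proves (b).

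\smallskip\noindent\emph{(c) The integral of $\Delta$ over $(g_1,1)$ against $d\gamma^2$ is nonpositive.}
Here $d\gamma^2=2g(1-g^2)^{-2}dg$. Let $\gamma_0$ and $\gamma_1$ be the values of $\gamma$ at $g_0$ and $g_1$. Since $F_2\ge0$ and $F_1\le1/2$,
\begin{equation}\label{eq:flat}
 \int_{g_1}^1\Delta\,d\gamma^2\le\int_0^1(F_2-F_0)\,d\gamma^2+\int_0^{g_1}F_0\,d\gamma^2+\frac{\gamma_0^2-\gamma_1^2}2 .
\end{equation}
Write $g=\tanh\zeta$ and $g_0=\tanh\zeta_0$. Then $\gamma=\sinh\zeta$ and $y_\pm=\sinh(\zeta_0\pm\zeta)/(s\cosh\zeta_0)$. So $F_2(g)=\Prob(|Y-\zeta_0|<\zeta)$ for the symmetric variable $Y=\arsinh\{s\cosh(\zeta_0)Z/R\}$. We have $\E(Z/R)^2=1/(\nu-2)$ and $s^2\cosh^2\zeta_0=1-\nu\gamma_0^2/k^2$. Consequently
\[
 \int_0^1(1-F_2)\,d\gamma^2=\E\sinh^2(Y-\zeta_0)\ge\gamma_0^2+\E\sinh^2Y=\gamma_0^2+\frac{1-\nu\gamma_0^2/k^2}{\nu-2},
\]
while $\int_0^1(1-F_0)\,d\gamma^2=1/(\nu-2)$. The first term on the right of \eqref{eq:flat} is therefore at most $-\gamma_0^2[1-\nu/\{k^2(\nu-2)\}]$.

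For the second term, $g_1^2\le2(1-b)/\nu$ and $1-g_1^2\ge1-b$ give $\nu\gamma_1^2\le2$. Since $|T_\nu|$ is stochastically larger than $|Z|$,
\[
 \int_0^{g_1}F_0\,d\gamma^2\le\gamma_1^2\int_0^1\Prob(Z^2<2v)\,dv
 =\gamma_1^2\Big\{\frac12\Prob(Z^2<2)+\frac{e^{-1}}{\sqrt\pi}\Big\}\le0.63\,\gamma_1^2 .
\]
Finally, $\gamma_1^2/\gamma_0^2\le g_1^2/g_0^2=2/k^2$. Substitution in \eqref{eq:flat} gives
\[
 \int_{g_1}^1\Delta\,d\gamma^2\le-\frac{\gamma_0^2}{2k^2}\Big(k^2-\frac{2\nu}{\nu-2}-0.52\Big)\le0 .
\]

\smallskip\noindent\emph{(d) Conclusion.}
By \eqref{eq:w}, $w\,dg=\varrho\,d\gamma^2$, where
\[
 \varrho(g)\propto\Big(1-\frac b{1-g^2}\Big)_+^{(\nu-3)/2}(1-g^2)^{1/2}
\]
is nonnegative and nonincreasing. If $\Delta\le0$ on $[g_1,1)$, then $\int_{g_1}^1\Delta\,w\,dg\le0$. Otherwise let $g^*$ be the point of sign change in (b). Then $\int_{g_1}^1\Delta\,w\,dg\le\varrho(g^*)\int_{g_1}^1\Delta\,d\gamma^2\le0$ by (c). Together with (a), this proves \eqref{eq:goal}, and hence \eqref{eq:main}.

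\medskip\noindent\emph{Step 7. Levels up to $0.10$.}
It remains to check that $t_{\nu,0.95}^2\ge k_\nu^2$. The quantile decreases in $\nu$ to the normal quantile, and $k_\nu^2$ decreases for $\nu\ge5$. The values at the ends of five ranges of $\nu$ therefore suffice:
\[
\begin{array}{l|ccccc}
 \nu & 1\text{--}5 & 6\text{--}7 & 8\text{--}11 & 12\text{--}23 & \ge24\\ \hline
 k_\nu^2\text{ is at most} & 4 & 3.52 & 3.19 & 2.92 & 2.702\\
 t_{\nu,0.95}^2\text{ is at least} & 4.06 & 3.58 & 3.22 & 2.93 & 2.705
\end{array}
\]
This completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(i) Take $e\sim N(0,I_\nu)$ and $\xi=e_1$. For $\nu=1$ the rejection probability is one. For $\nu\ge2$ it equals
\[
 \Prob\Big\{|T_{\nu-1}|>k\sqrt{\tfrac{\nu-1}{\nu-k^2}}\Big\}>\Prob(|T_{\nu-1}|>k)\ge\Prob(|T_\nu|>k).
\]

(ii) Take $\xi\sim N(0,1)$, $e=\xi-1$ and $k=t_{1,0.95}\approx6.314$. With $\Phi$ the normal distribution function, $\Prob(\xi>k|e|)=\Phi\{k/(k-1)\}-\Phi\{k/(k+1)\}\approx0.077$.

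(iii) Let $e=(2(\xi-\rho),\,\rho Z_1/\sqrt N,\dots,\rho Z_N/\sqrt N)'$, where $\rho>0$ and $\xi,Z_1,\dots,Z_N$ are independent standard normal. Write $\bar\Phi=1-\Phi$. As $N\to\infty$,
\begin{align*}
 \Prob(|\xi|>\norm e)&\to\Prob\{\xi^2>4(\xi-\rho)^2+\rho^2\}=\bar\Phi(\rho)-\bar\Phi(5\rho/3),\\
 \Prob(|Z|>\norm{e-\E e})&\to\Prob(Z^2>4\xi^2+\rho^2)\le2\bar\Phi(\rho)\,\E\exp(-2\xi^2)=\tfrac2{\sqrt5}\bar\Phi(\rho).
\end{align*}
The inequality uses $\bar\Phi(\sqrt{\rho^2+v})\le\exp(-v/2)\bar\Phi(\rho)$ for $v\ge0$. Since $2/\sqrt5<1$ and $\bar\Phi(5\rho/3)/\bar\Phi(\rho)\to0$, it suffices to take $\rho$ large and then $N$ large.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:split} and~\ref{thm:dependence}]
Condition on $\F$ and put $\xi=d_\lambda'\eta$ and $e=\sqrt\Gamma\,a(\lambda)U'u_{\Ptwo}$. These are jointly Gaussian, $\xi$ is centred, and \eqref{eq:variance-condition} says that $\Cov(e)\succeq\Var(\xi)I_\nu$. By Assumption~\ref{ass:bias}, $|\widehat\theta(\lambda)-\theta|\le B(\lambda)+|\xi|$. Non-coverage therefore implies $|\xi|>t_{\nu,1-\alpha/2}\norm e/\sqrt\nu$, which has probability at most $\alpha$ by Theorem~\ref{thm:main}. The Rayleigh bounds for $\Sigma$ give the sufficient condition on its eigenvalues. This proves Theorem~\ref{thm:dependence}(i), and Theorem~\ref{thm:split} is the case $\Gamma=1$.

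For part (ii), take $\delta=0$ and $\Sigma=\omega^2\{I+(\Gamma-1)d_\lambda d_\lambda'/a(\lambda)^2\}$, whose eigenvalue ratio is $\Gamma$. Since $U'\lambda=0$, the vector $U'u_{\Ptwo}\sim N(0,\omega^2I_\nu)$ is independent of $\xi\sim N(0,\Gamma\omega^2a(\lambda)^2)$. As $\omega\to\infty$, the non-coverage probability tends to $\Prob(\sqrt\Gamma\,|T_\nu|>k)$. This exceeds $\alpha$ when $k<\sqrt\Gamma\,t_{\nu,1-\alpha/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:anchor}]
Let $P_\lambda(v)=\sum_{t\in\Ptwo}\lambda_t(v-x_t)_+$. For $\lambda\in\Lambda_n^0$, $P_\lambda(x_1)=0$ and $P_\lambda(x_n)=x_n-\bar x_{\Q}<0$, so $\lambda$ has a negative entry. The entries of $\lambda_{\mathrm{tr}}$ increase with time, so its first entry is negative and its partial sums change sign only once. These partial sums are the successive slopes of $P_{\lambda_{\mathrm{tr}}}$. The function thus falls from zero and then can only rise to a negative value, so it is negative at $x_2,\dots,x_n$. The same is true for all nearby anchors. Near $\lambda_{\mathrm{tr}}$, \eqref{eq:kappa} therefore becomes
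\[
 \kappa_C(\lambda)=\text{constant}-\tfrac12\sum_{t\in\Ptwo}\lambda_t(x_n-x_t)^2 .
\]
Let $q$ be the residual from projecting the vector with entries $(x_n-x_t)^2$ on $[\one_n,x_{\Ptwo}]$. It is nonzero because $n\ge3$. The path $\lambda_{\mathrm{tr}}+\epsilon q$ stays in $\Lambda_n^0$. Along it $\kappa_C$ falls at rate $\norm q^2/2$, while $a(\lambda)$ changes by $O(\epsilon^2)$ because $q'\lambda_{\mathrm{tr}}=0$. Hence $\lambda_{\mathrm{tr}}$ is not a minimiser.
\end{proof}

\end{document}
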